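\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsthm,amsmath,amssymb}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Cl}{\mathcal{C}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\e}{\varepsilon}
\newcommand{\be}{\beta}
\newcommand{\hte}{\hat{\theta}}
\newcommand{\ebi}{\varepsilon_{\mathrm{bi}}}
\newcommand{\elin}{\varepsilon_{\mathrm{lin}}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\var}{var}
\DeclareMathOperator{\rank}{rank}

\title{Limits of Loss Estimation from Bidirectional Random Projections}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper determines how accurately the optimal loss of fixed design regression can be estimated from a data-independent sketch. We assume Gaussian noise of bounded variance, a true model bounded in the norm used by the known excess loss bounds, and a sample $(X,Y)$ whose size and dimension are large enough relative to the sketch. From a bidirectional projection $(WXR,WY)$ with $n_1$ rows and $p_1$ features, the best worst-case accuracy over all distributions of $(W,R)$ and all estimators has order $1/\sqrt{n_1}+1/(p_1\log^2p_1)$. Over all non-adaptive linear sketches of $N$ numbers it has order $N^{-2/5}$, and a few bidirectional projections of different shapes attain it. Thus accuracy $\e$ costs $\Theta(\e^{-3}/\log^2(1/\e))$ numbers with one projection and $\Theta(\e^{-5/2})$ with several.
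\end{abstract}

\section{Introduction}

Ordinary least squares (OLS) can be compressed by projecting the features \cite{kaban}, the sample \cite{ew,spo}, or both \cite{ly}. For the last case, Lan and Yang \cite{ly} bound the excess loss over the optimal loss $L(\be_*)$. Their bound inherits from Kab\'an \cite{kaban} a term of order $1/p_1$, where $p_1$ is the projected dimension. On a given sample the excess loss may be much smaller, so one would like to sharpen the bound by inspecting the sketch. The error due to the left projection is known exactly in expectation \cite{ew} and can be estimated by resampling \cite{lwm}. The harder part is $L(\be_*)$, because signal lost by the right projection resembles noise.

This paper finds the limit of such sharpening. We prove that the $1/p_1$ uncertainty can be reduced by a factor of order $\log^2p_1$ and by no more, whatever the distribution of the projections. We also find the optimal accuracy among all non-adaptive linear sketches, which no single bidirectional projection attains. Both results concern estimating the loss, rather than finding a better predictor. We know of no earlier tight bound for either question. The lower bounds of \cite{ew,spo} concern the OLS solution under a left projection.

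The closest earlier work estimates the noise variance from an unsketched sample \cite{dicker,vg,kv}. Kong and Valiant \cite{kv} combine unbiased moment estimates with polynomial approximation. We apply their idea to the projected columns, with a variance bound that permits logarithmic degree. For an unknown, bounded covariance, Verzelen and Gassiat \cite{vg} and Kong and Valiant give lower bounds in which the dimension exceeds the number of observations by a polynomial factor. The exact logarithm requires a constant factor, which we obtain by analyzing a log-concave posterior. Our instance is built on the path quadratic familiar from optimization \cite{nesterov}. For general sketches, the upper bound uses the telescoping idea of multilevel Monte Carlo \cite{giles}, and the lower bound plants a signal in a Gaussian matrix, as in \cite{lw}.

\section{Preliminaries}

Let $X\in\R^{n\times p}$ and $\be_*\in\R^p$ be fixed, let $\sigma>0$, and let
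\begin{equation}\label{eq:model}
Y=X\be_*+E,\qquad E\sim N(0,\sigma^2I_n).
\end{equation}
The loss of $\be$ is $L(\be)=\frac1n\E_Y\|X\be-Y\|^2=\sigma^2+\frac1n\|X(\be-\be_*)\|^2$, so $L(\be_*)=\sigma^2$. Put $\Sigma=\frac1nX^TX$, $M=\Sigma+\tr(\Sigma)I_p$ and $\|\be\|_M^2=\be^TM\be$. We work on the class
\[
\Cl=\{(X,\be_*,\sigma):\ \|\be_*\|_M\le1,\ \sigma\le1\}.
\]
By rescaling $Y$, other fixed bounds on $\|\be_*\|_M$ and $\sigma$ change only the constants below.

For $W\in\R^{n_1\times n}$ and $R\in\R^{p\times p_1}$, let $\hte_{RW}$ minimize $\|WXR\theta-WY\|$, and write $L_R(\theta)=L(R\theta)$. The \emph{Gaussian pair} has independent entries, $N(0,1/n)$ in $W$ and $N(0,1/p_1)$ in $R$.

For matrices, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ is the Frobenius norm. The letters $c,C$ denote positive absolute constants that may change between lines, and $\asymp$ is equality up to such constants. A bound holds \emph{typically} if it holds with probability at least $0.999$ once its constant is large enough. By Markov's inequality, a bound on an absolute moment gives a typical bound. We write $\mathcal W_k(d)$ for the Wishart law of $Z^TZ$, where $Z$ is a $d\times k$ standard Gaussian matrix. For $d\ge k$, the singular values of $Z$ lie within $\sqrt k+t$ of $\sqrt d$ with probability at least $1-2e^{-t^2/2}$ \cite[Corollary 5.35]{vershynin}.

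\subsection{Two Minimax Accuracies}

A \emph{linear sketch} of size $N$ consists of random matrices $\Psi_1,\dots,\Psi_N\in\R^{n\times(p+1)}$, drawn independently of the data, and the numbers $\langle\Psi_j,[X,Y]\rangle$. A \emph{decoder} maps the matrices and the numbers to an estimate $\hat\sigma^2$. It has \emph{accuracy} $\e$ if
\[
\Pr\{|\hat\sigma^2-L(\be_*)|\le\e\}\ge0.9\quad\text{for every instance in }\Cl.
\]
Let $\elin(N)$ be the infimum of the accuracy over all sketches of size $N$ and all decoders. Let $\ebi(n_1,p_1)$ be the infimum when the decoder sees $(W,R,WXR,WY)$, where $(W,R)$ may have any joint distribution independent of the data. This is a linear sketch of size $n_1(p_1+1)$.

Three standard lemmas support the lower bounds. The first produces instances, and the other two compare them.

\begin{lemma}\label{lem:rows}
Let the rows $(x_i,y_i)$ be i.i.d.\ centered Gaussian. Suppose $y_i-x_i^T\be_*$ is uncorrelated with $x_i$ and has variance $\sigma^2\in(0,1]$. Then (\ref{eq:model}) holds given $X$. If $\E\|x_i\|^2\cdot\|\be_*\|^2\le1/200$, then $(X,\be_*,\sigma)\in\Cl$ with probability at least $0.99$.
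\end{lemma}

\begin{lemma}\label{lem:test}
Suppose that, for some $t$, one prior gives probability at least $0.95$ to $\Cl\cap\{\sigma^2<t-\e\}$, and another gives probability at least $0.95$ to $\Cl\cap\{\sigma^2>t+\e\}$. If the two laws of the decoder's input are within $0.3$ in total variation, then no decoder has accuracy $\e$, even with $0.9$ replaced by $0.8$.
\end{lemma}

\begin{lemma}\label{lem:tv}
If $\Gamma_1,\Gamma_2\succeq I$, then $N(0,\Gamma_1)$ and $N(0,\Gamma_2)$ are within $\frac12\|\Gamma_1-\Gamma_2\|_F$ in total variation.
\end{lemma}

\section{Main Result}

For comparison, we start from the known bound. Our proofs do not use it.

\begin{theorem}[\cite{ly}, extending \cite{kaban}]\label{thm:known}
For the Gaussian pair with $p_1<\min(p,n_1)$ and $n_1<n$,
\[
\E[L_R(\hte_{RW})]-L(\be_*)\le C_1\sigma^2\frac{p_1}{n}+C_2\frac{\|\be_*\|_M^2}{p_1}+(C_2-1)\sigma^2,
\]
where $C_1,C_2\ge1$ are the factors defined in \cite{ly} to measure the distortion of $W$.
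\end{theorem}

Our first result describes what one bidirectional projection can reveal.

\begin{theorem}\label{thm:bi}
For $1\le n_1\le n$, $p_1\ge3$ and $p\ge Cp_1$:
\[
\ebi(n_1,p_1)\asymp\frac1{\sqrt{n_1}}+\frac1{p_1\log^2p_1}.
\]
The Gaussian pair attains the upper bound. The lower bound holds even if the decoder receives all of $Y$, and its second term holds even if the decoder also receives $XR$.
\end{theorem}

Our second result allows the sketch to have any form.

\begin{theorem}\label{thm:lin}
For $N\ge1$, $n\ge N^{4/5}$ and $p\ge CN^{2/5}$:
\[
\elin(N)\asymp N^{-2/5}.
\]
The upper bound is attained by $O(\log N)$ Gaussian bidirectional projections, with a decoder that adds and subtracts their normalized OLS residuals.
\end{theorem}

The proofs give the upper bounds with probability $0.95$ and the lower bounds already at probability $0.8$. This margin lets us pass from the optimal loss to the excess loss. The following claim is proved in the appendix.

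\begin{claim}\label{claim:excess}
Take the Gaussian pair with $p_1\ge3$, $n_1\ge p_1^2\log^4p_1$, $n\ge\max(n_1,Cp_1^4)$ and $p\ge Cp_1$. The best accuracy on $\Cl$ for estimating $L_R(\hte_{RW})-L(\be_*)$ from $(W,R,WXR,WY)$ has order $1/(p_1\log^2p_1)$.
\end{claim}

\medskip
\noindent\textbf{Implication 1:} In the regime of Claim \ref{claim:excess}, inspecting the sketch improves on the $1/p_1$ term of Theorem \ref{thm:known} by a factor of order $\log^2p_1$, and by no more.

\smallskip
In particular, no upper bound computed from the sketch can be both valid and within $c/(p_1\log^2p_1)$ of the excess loss with probability $0.9$ throughout $\Cl$. Increasing $n_1$ does not change this.

\medskip
\noindent\textbf{Implication 2:} For estimating $L(\be_*)$ with $n$ and $p$ large, one bidirectional projection is polynomially larger than necessary.

\smallskip
By Theorem \ref{thm:bi}, a small accuracy $\e$ takes $n_1\asymp\e^{-2}$ and $p_1\asymp\e^{-1}/\log^2(1/\e)$, so the size has order $\e^{-3}/\log^2(1/\e)$. By Theorem \ref{thm:lin}, several projections need a total size of order only $\e^{-5/2}$, and no other linear sketch does better.

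\section{Proof Sketch of Theorem \ref{thm:bi}}\label{sec:bi}

This section and the next omit only the numbered claims, which are proved in full in Appendix \ref{app:claims}.

\subsection{The Lower Bound}\label{sec:bilower}

\paragraph{The first term.} Let $X$ have one nonzero column $x$, with $x_i=vy_i+z_i$ and independent $y_i,z_i\sim N(0,1)$. The coefficient of this column is $v/(1+v^2)$, and $\sigma^2=1/(1+v^2)$. Take $v=0.03$ or $v=0.03(1+n_1^{-1/2})$. Lemma \ref{lem:rows} applies to both choices, and the two values of $\sigma^2$ differ by at least $c/\sqrt{n_1}$.

Let the rows of $U$ be an orthonormal basis for the row space of $W$. Given $(W,R,Y)$, the sketch is a function of $Ux\sim N(vUY,I)$. Since $\E\|UY\|^2\le n_1$, the Kullback--Leibler divergence between the two inputs is at most $0.03^2/2$. Pinsker's inequality and Lemma \ref{lem:test} give the first term.

\paragraph{The second term.} Let $\kappa$ be a large absolute integer, and let $k_0$ be large in terms of $\kappa$. Put
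\[
k=\max(p_1,k_0),\qquad d=\kappa k,\qquad J=\lceil\log_2k\rceil,\qquad d'=J+1+2d.
\]
We replace $R$ by a matrix with $k$ orthonormal columns whose range contains that of $R$, and we reveal $(XR,Y)$. This can only help the decoder.

Name $J+1$ standard basis vectors of $\R^{d'}$ as $f_0,\dots,f_J$, and call the other $2d$ \emph{spare}. For $\omega\in\{0,1\}$, let $F_\omega\in\R^{d'\times d'}$ have the rows
\[
f_0,\quad f_1-f_0,\ \dots,\ f_J-f_{J-1},\quad f_*,\quad\text{and $2d-1$ distinct spare vectors}.
\]
Here $f_*$ is the remaining spare vector if $\omega=0$, and $f_*=f_J$ if $\omega=1$. Thus the two matrices differ only at the far end of a path. Draw a standard Gaussian $G\in\R^{d'\times p}$, and generate
\[
x_i=G^TF_\omega^Tg_i,\qquad y_i=s\,e_1^Tg_i+\xi_i,\qquad s^2=\frac1{5400\,d(J+1)},
\]
with independent $g_i\sim N(0,I_{d'})$ and $\xi_i\sim N(0,1/2)$.

We first compute the optimal loss given $G$. For $\omega=0$, the vector $b_0=s\sum_{j=0}^Jf_j$ solves $F_0b_0=se_1$. For $\omega=1$, the vector $b_1=s\sum_{j=0}^J\frac{J+1-j}{J+2}f_j$ satisfies
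\[
se_1-F_1b_1=\frac{s}{J+2}(\underbrace{1,\dots,1}_{J+1},-1,0,\dots,0)^T\in\ker F_1^T.
\]
Since $G$ has full row rank, the true model and the noise variance are
\begin{equation}\label{eq:gap}
\be_*=G^+b_\omega,\qquad \sigma^2=\frac12+\omega\,\frac{s^2}{J+2}.
\end{equation}
If $p\ge16d'$, then $G$ has condition number at most $3$ with probability at least $0.99$. In that case $\E\|x_i\|^2\|\be_*\|^2\le9\|F_\omega\|_F^2\|b_\omega\|^2\le27d\,s^2(J+1)=1/200$. By Lemma \ref{lem:rows}, both priors give $\Cl$ probability at least $0.98$.

Next we compare the inputs. Given $R$, the matrix $GR$ is standard Gaussian. Put $h_j=(GR)^Tf_j$ and $h_*=(GR)^Tf_*$. Split the $2d-1$ spare rows into groups of $d$ and $d-1$, with independent Gram matrices $V\sim\mathcal W_k(d)$ and $V'\sim\mathcal W_k(d-1)$ after multiplication by $GR$. Define
\begin{equation}\label{eq:S}
S=\sum_{j=1}^J(h_j-h_{j-1})(h_j-h_{j-1})^T+V,\qquad S'=h_*h_*^T+V'.
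\end{equation}
Given $(G,R)$, the rows of $[XR,Y]$ are i.i.d.\ centered Gaussian with covariance
\[
\begin{pmatrix}h_0h_0^T+S+S'&sh_0\\ sh_0^T&s^2+1/2\end{pmatrix}.
\]
It therefore suffices to compare the two laws of $(h_0,S,S')$.

The law of $(h_0,S)$ does not depend on $\omega$. If $\omega=0$, then $S'\sim\mathcal W_k(d)$ independently of $(h_0,S)$. If $\omega=1$, then $h_*=h_J$. With probability at least $0.9$, the law of $h_J$ given $(h_0,S)$ is subgaussian with a small mean (Claim \ref{claim:post}). On that event, the conditional law of $S'$ is within $0.1$ of $\mathcal W_k(d)$ (Claim \ref{claim:hide}). The two inputs are thus within $0.2$ in total variation. The gap in (\ref{eq:gap}) has order $1/(dJ^2)\asymp1/(p_1\log^2p_1)$, so Lemma \ref{lem:test} gives the second term.

\subsection{The Upper Bound}

Write $m=n_1$, and let $k$ be the largest integer with $2k\le p_1$ and $k^2\log^4k\le m$. It suffices to reach accuracy $C/(k\log^2k)$. We may assume that $k$ exceeds a large constant, since the estimate $0$ has accuracy $1$.

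\paragraph{Normalization.} The matrix $U=(WW^T)^{-1/2}W$ has orthonormal rows and $\E U^TU=\frac mnI_n$. Put $A=UX/\sqrt m$. The decoder can compute
\[
UY/\sqrt m=A\be_*+e,\qquad e\sim N(0,\sigma^2I_m/m),
\]
and the vectors $Ag_1,\dots,Ag_{2k}$, where the $g_i\sim N(0,I_p)$ are rescaled columns of $R$. Since $\E\|A\|_F^2=\tr\Sigma$, typically $\|A\|_F^2\|\be_*\|^2\le C$. We condition on such a $W$.

\paragraph{Removing the large singular values.} Let $Q$ project onto the orthogonal complement of $Ag_1,\dots,Ag_k$. For $j,l\ge2$ with $j+l=k$, \cite[Theorem 10.6]{hmt} gives
\[
\E\|QA\|\le\Big(1+\sqrt{\tfrac{j}{l-1}}\Big)s_{j+1}(A)+\frac{3\sqrt k}{l}\|A\|_F,
\]
where $s_{j+1}(A)\le\|A\|_F/\sqrt{j+1}$ is the $(j+1)$th singular value. Taking $j=\lfloor k/2\rfloor$ shows that typically $\|QA\|^2\le C\|A\|_F^2/k$.

The average $\frac1k\sum_{i\le k}\|Ag_i\|^2$ has mean $\|A\|_F^2$ and variance at most $2\|A\|_F^4/k$. Let $\lambda$ be $C/k$ times this average, for a large $C$, and put $T=QAA^TQ/\lambda$. (If $A=0$, take $T=0$, and $w=z_i=0$ below.) With probability at least $0.99$, the observed vector $y=Q(A\be_*+e)$ and the matrix $T$ satisfy
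\begin{equation}\label{eq:T}
0\preceq T\preceq I,\qquad\tr T\le k,\qquad y=T^{1/2}w+Qe,\qquad\|w\|^2\le\lambda\|\be_*\|^2\le C/k,
\end{equation}
where $w$ comes from the polar decomposition of $QA$. We condition on such $g_1,\dots,g_k$. The observed vectors $z_i=QAg_{k+i}/\sqrt\lambda$, $i\le k$, are then i.i.d.\ $N(0,T)$ and independent of $e$.

\paragraph{Filtering out the signal.} Let $J=\lfloor\log k/(4\log30)\rfloor$, and let $P_J$ be the Chebyshev polynomial with $P_J(\cos\vartheta)=\cos J\vartheta$. Define
\[
\phi(x)=\frac{1-P_J(1-2x)}{2J^2x}=\sum_{j=0}^{J-1}c_jx^j,\qquad\text{so that}\qquad\phi(\sin^2\vartheta)=\frac{\sin^2J\vartheta}{J^2\sin^2\vartheta}.
\]
Then $c_0=1$, and on $[0,1]$ we have $0\le\phi\le1$ and $x\phi(x)\le J^{-2}$. Markov's inequality for polynomials, applied to $\phi-\frac12$, gives $1-\phi(x)\le J^2x$. The roots of $P_J(1-2x)$ are positive, so its coefficients alternate in sign and $\sum_j|c_j|\le P_J(3)\le6^J$. Now expand
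\[
y^T\phi(T)y=w^TT\phi(T)w+2w^TT^{1/2}\phi(T)e+e^TQ\phi(T)Qe.
\]
By (\ref{eq:T}), the first term lies in $[0,C/(kJ^2)]$. The other two have standard deviation at most $C/\sqrt m$, and the second has mean zero. The mean of the third is $\frac{\sigma^2}m(\tr Q-\tr(I-\phi(T)))$, which is within $(k+J^2k)/m$ of $\sigma^2$. Since $m\ge k^2J^4$, typically
\begin{equation}\label{eq:filter}
|y^T\phi(T)y-\sigma^2|\le C/(kJ^2).
\end{equation}

\paragraph{Estimating the moments.} The decoder does not know $T$. Let $\hat\mu_j$ be the average of
\[
(y^Tz_{i_1})(z_{i_1}^Tz_{i_2})\cdots(z_{i_{j-1}}^Tz_{i_j})(z_{i_j}^Ty)
\]
over all ordered $j$-tuples of distinct indices. The decoder outputs $\hat\sigma^2=\|y\|^2+\sum_{j=1}^{J-1}c_j\hat\mu_j$; we make no claim about its running time.

Given $y$, the variable $\hat\mu_j$ has mean $y^TT^jy$ and standard deviation at most $5^jy^TTy/\sqrt k$ (Claim \ref{claim:moment}). Moreover $\E\,y^TTy\le\|w\|^2+k/m\le C/k$. Hence
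\[
\E|\hat\sigma^2-y^T\phi(T)y|\le C\,30^Jk^{-3/2}\le Ck^{-5/4}.
\]
Together with (\ref{eq:filter}), this gives accuracy $C/(k\log^2k)$ with probability at least $0.95$, which proves the theorem.

\section{Proof Sketch of Theorem \ref{thm:lin}}\label{sec:lin}

\subsection{The Lower Bound}

We give the feature--label covariance the same length distribution under both priors, and hide which eigenspace of the feature noise contains it.

Let $d$ be the smallest even integer above both $N^{2/5}$ and a large constant. Only the first $d$ columns of $X$ will be nonzero. Let $A=O\,\mathrm{diag}(I_{d/2},-I_{d/2})\,O^T$, with $O$ a uniformly random orthogonal matrix, and put $\tau=1/(600d^2)$. Under the prior with sign $\pm$, draw
\[
v\sim N(0,\tau(I\pm A)),\qquad X=Yv^T+Z+Z'.
\]
Here $Y\in\R^n$ and $Z\in\R^{n\times d}$ are standard Gaussian, $Z'$ has i.i.d.\ $N(0,I+A)$ rows, and $v,Y,Z,Z'$ are independent given $A$.

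Given $(A,v)$, the rows are Gaussian with feature covariance $2I+A+vv^T$. The Sherman--Morrison formula gives
\[
\be_*=\frac{(2I+A)^{-1}v}{1+q},\qquad\sigma^2=\frac1{1+q},\qquad q=v^T(2I+A)^{-1}v.
\]
Since $Av=\pm v$, we have $q=\|v\|^2/3$ under one prior and $q=\|v\|^2$ under the other. Under both, $\|v\|^2\sim2\tau\chi^2_{d/2}$ lies in $[0.9\tau d,1.1\tau d]$ with probability at least $0.99$. On this event, the two ranges of $\sigma^2$ are $c/d$ apart, and $\E\|x_i\|^2\|\be_*\|^2\le(2d+1)(1.1\tau d)\le1/200$. By Lemma \ref{lem:rows}, the priors meet the first requirement of Lemma \ref{lem:test} with $\e=c/d$.

Now reveal $A$, $Y$ and $Z'$, whose joint law is the same under both priors. What remains of the sketch is at most $N$ numbers $\langle\Psi_j',Z+Yv^T\rangle$. We may take $\Psi_j'\in\R^{n\times d}$ orthonormal and determined by the sketching matrices alone. Let $F$ have the columns $\Psi_j'^TY$, so that $\E\|F\|_F^2\le N$. Conditionally, the remaining numbers have law
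\[
N\big(0,\ I+\tau F^T(I\pm A)F\big).
\]
By Lemma \ref{lem:tv}, the two inputs are within $\tau\,\E\|F^TAF\|_F$ in total variation. The matrix $F$ is independent of $A$, and $\E_A\|F^TAF\|_F\le2\|F\|_F^2/\sqrt d$ (Claim \ref{claim:haar}). The distance is therefore at most
\[
\frac{2\tau N}{\sqrt d}=\frac{N}{300\,d^{5/2}}\le\frac1{300}.
\]
Lemma \ref{lem:test} gives $\elin(N)\ge c/d\ge cN^{-2/5}$.

\subsection{The Upper Bound}

We may assume $N\ge35$. Let $K=2^J$ be the largest power of two with $35K^{5/2}\le N$, so $n\ge K^2$. Let $R_k$ be the first $k$ columns of one $p\times K$ standard Gaussian matrix. For $j=0,\dots,J$, draw independent matrices $W_j\in\R^{m_j\times n}$ with i.i.d.\ $N(0,1/n)$ entries, and store
\[
(W_jXR_{2^j},\ W_jY),\qquad m_j=\lceil4K^22^{-j/2}\rceil.
\]
The total size is $\sum_jm_j(2^j+1)\le35K^{5/2}\le N$, and $m_j\ge4K$. Define
\begin{equation}\label{eq:resid}
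r(k)=\frac1n\min_\theta\|XR_k\theta-Y\|^2,\qquad\hat r_j(k)=\frac{\min_\theta\|W_jXR_k\theta-W_jY\|^2}{m_j-\rank(W_jXR_k)}.
\end{equation}
The decoder outputs
\[
\hat\sigma^2=\hat r_0(1)-\sum_{j=1}^J\big(\hat r_j(2^{j-1})-\hat r_j(2^j)\big).
\]

Put $\Delta_j=r(2^{j-1})-r(2^j)$ and $r(0)=\|Y\|^2/n$. Given $(R_K,Y)$, the levels are independent. By Claim \ref{claim:level}, $\hat\sigma^2$ has conditional mean $r(K)$ and conditional variance at most
\begin{equation}\label{eq:var}
\frac{2r(0)^2}{m_0-1}+8r(0)\sum_{j=1}^J\frac{\Delta_j}{m_j}+8r(0)^2\sum_{j=1}^J\frac{2^j}{m_j^2}.
\end{equation}

Let $Q_k$ project onto the orthogonal complement of the range of $XR_k$. As in \cite{kaban}, the Gaussian identity $\E(gg^T-I)\Sigma(gg^T-I)=M$ gives
\begin{equation}\label{eq:kaban}
\frac1n\E\|Q_kX\be_*\|^2\le\frac1n\E\big\|X(I-\tfrac1kR_kR_k^T)\be_*\big\|^2=\frac{\|\be_*\|_M^2}k\le\frac1k.
\end{equation}
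It follows that $\E\Delta_j\le2^{1-j}+2^j/n\le3\cdot2^{-j}$, and so $\sum_j\E\Delta_j/m_j\le C/K^2$. Also $\sum_j2^j/m_j^2\le C/K^2$ and $\E r(0)\le2$. Thus (\ref{eq:var}) is typically at most $C/K^2$, and typically $|\hat\sigma^2-r(K)|\le C/K$.

Finally, expand $n\,r(K)=\|Q_KX\be_*+Q_KE\|^2$ and use (\ref{eq:kaban}) again:
\[
\E|r(K)-\sigma^2|\le\frac1K+\frac2{\sqrt{nK}}+\frac Kn+\sqrt{\frac2n}\le\frac CK.
\]
Since $K\asymp N^{2/5}$, this proves the theorem.

\appendix

\section{Proofs of Supporting Claims for Theorems \ref{thm:bi} and \ref{thm:lin}}\label{app:claims}

The first two claims use the notation of Section \ref{sec:bilower}. Put $\nu=d-k-1$. We use three facts about $V\sim\mathcal W_k(d)$ \cite[Chapter 3]{muirhead}. Its density is proportional to $\det(V)^{\nu/2}e^{-\tr V/2}$ on $V\succ0$. Its inverse has mean $I/\nu$. For an independent $g\sim N(0,I_k)$, the variable $g^TV^{-1}g$ is a ratio $\chi^2_k/\chi^2_{d-k+1}$ of independent variables.

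\begin{claim}\label{claim:post}
Fix a large enough $\kappa$. With probability tending to one as $k\to\infty$, the law $\mu$ of $h_J$ given $(h_0,S)$ has a density, and its mean $\bar h$ satisfies
\begin{equation}\label{eq:sub}
\|\bar h\|^2\le\sqrt k,\qquad\int e^{w^T(h-\bar h)}\,d\mu(h)\le e^{2\|w\|^2/3}\quad\text{for all }w\in\R^k.
\end{equation}
\end{claim}

\begin{proof}
Let $H\in\R^{J\times k}$ have the rows $h_1,\dots,h_J$, and let $A$ have the rows $h_j-h_{j-1}$. Then $S=A^TA+V$ and $A=DH-e_1h_0^T$, where $D$ is the lower bidiagonal difference matrix and $\|D\|\le2$. The columns of $A$ are i.i.d.\ $N(0,\Omega)$, where $\Omega$ is tridiagonal with entries $-1,2,-1$ and $\|\Omega\|\le4$.

Put $\Theta=I-\nu S^{-1}$. With probability tending to one, $\|A\|\le6\sqrt k$ and the eigenvalues of $V$ lie between $(\sqrt d-2\sqrt k)^2$ and $(\sqrt d+2\sqrt k)^2$. So for large $\kappa$ we have $k/\nu\le1/256$, and the event $\|\Theta\|\le1/32$ has probability tending to one. This event depends only on $S$, and we work on it.

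\emph{Concentration.} The density of $H$ given $(h_0,S)$ is proportional to
\[
\exp\big(-\tfrac12\|H\|_F^2+\tfrac12\|A\|_F^2\big)\det(S-A^TA)^{\nu/2}
\]
on the bounded convex set where $\|AS^{-1/2}\|<1$. Up to a constant, its negative logarithm is
\[
U(H)=\frac12\|H\|_F^2-\frac12\tr(A\Theta A^T)+\frac\nu2\sum_{q\ge2}\frac1q\tr\big[(AS^{-1}A^T)^q\big].
\]
Each trace in the sum is a power of a Schatten norm of $AS^{-1/2}$, and is convex in $H$. Hence $\nabla^2U\succeq(1-4\|\Theta\|)I\succeq\frac34I$. The Brascamp--Lieb inequality \cite{bl} says that, under such a density, a linear function with gradient $w$ has variance at most $\frac43\|w\|^2$. This also holds after any exponential tilt, which leaves the Hessian unchanged. Integrating the second derivative of the log moment generating function twice gives the second part of (\ref{eq:sub}).

\emph{The mean.} A bar denotes expectation given $(h_0,S)$. The density, extended by zero, is continuously differentiable with compact support, so $\overline{\nabla U}=0$. With $V=S-A^TA$, this reads
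\begin{equation}\label{eq:stat}
\bar H=D^T\,\overline{(A-\nu AV^{-1})}.
\end{equation}
Multiplying by $S$ verifies the identity $AV^{-1}=(I+AV^{-1}A^T)AS^{-1}$. Set $\Xi=AV^{-1}A^T-\frac k\nu\Omega$. Then
\[
A-\nu AV^{-1}=A\Theta-\tfrac k\nu\Omega A(I-\Theta)-\Xi A(I-\Theta).
\]
Define a linear map on $J\times k$ matrices, and a remainder, by
\[
\T(B)=D^T\big(B\Theta-\tfrac k\nu\Omega B(I-\Theta)\big),\qquad\eta=D^T\,\overline{\Xi A}\,(I-\Theta).
\]
The map depends only on $S$. Its norm with respect to $\|\cdot\|_F$ is at most $2(\frac1{32}+\frac8{256})=\frac18$, so $\T D$ has norm at most $\frac14$. Equation (\ref{eq:stat}) becomes $\bar H=\T(D\bar H-e_1h_0^T)-\eta$, and therefore
\[
\bar H=-\sum_{q\ge0}(\T D)^q\big(\T(e_1h_0^T)+\eta\big).
\]
Each of $\T$ and $D$ increases the index of the last nonzero row by at most one. Hence row $J$ of $(\T D)^q\T(e_1h_0^T)$ vanishes unless $2q+2\ge J$. Summing the geometric series gives
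\begin{equation}\label{eq:mean}
\|\bar h\|\le2^{-J}\|h_0\|+\tfrac43\|\eta\|_F\le2^{-J}\|h_0\|+4\,\overline{\|\Xi A\|_F}.
\end{equation}

We bound the expectation of the right side under the unconditional law, where $A$ and $V$ are independent and $\E\Xi=0$. By polarization, each entry of $AV^{-1}A^T$ is a combination, with bounded coefficients, of two variables distributed as $\chi^2_k/\chi^2_{d-k+1}$. This ratio has variance
\[
\frac{2k(d-1)}{\nu^2(\nu-2)}\le\frac Ck.
\]
So $\E\|\Xi\|_F^2\le CJ^2/k$, while $\E\|A\|_F^2=2Jk$. By the Cauchy--Schwarz inequality, the right side of (\ref{eq:mean}) has expectation at most $1+CJ^{3/2}=o(k^{1/4})$. Markov's inequality gives the first part of (\ref{eq:sub}).
\end{proof}

\begin{claim}\label{claim:hide}
Let $\mu$ have a density and satisfy (\ref{eq:sub}). Let $h\sim\mu$ and $V'\sim\mathcal W_k(d-1)$ be independent. If $\kappa=d/k$ is large enough, the law of $hh^T+V'$ is within $0.1$ of $\mathcal W_k(d)$ in total variation.
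\end{claim}

\begin{proof}
Let $u$ be uniform on the unit sphere of $\R^d$ and let $Z\in\R^{d\times k}$ be standard Gaussian, with $u,Z,h$ independent. The Gram matrix of $uh^T+(I-uu^T)Z$ has the law of $hh^T+V'$. It suffices to compare this matrix with $Z$. Its likelihood ratio is $\ell(Z)=\E_uf(Z^Tu)$, where $f$ is the density of $\mu$ with respect to $N(0,I_k)$.

Let $u'$ be an independent copy of $u$ and put $\rho=u^Tu'$. Given $(u,u')$, the vectors $Z^Tu$ and $Z^Tu'$ are standard Gaussian with correlation $\rho$. Thus
\[
\E\ell(Z)^2=\E_\rho\iint(1-\rho^2)^{-k/2}\exp\Big(\frac{2\rho h^Th'-\rho^2\|h\|^2-\rho^2\|h'\|^2}{2(1-\rho^2)}\Big)\,d\mu(h)\,d\mu(h').
\]
Since $\|h\|^2+\|h'\|^2\ge2\,\mathrm{sign}(\rho)\,h^Th'$, the exponent is at most $t\,h^Th'$, where $t=\rho/(1+|\rho|)$ and $|t|\le\frac12$.

By (\ref{eq:sub}), replacing first $h$ and then $h'$ with an independent $N(\bar h,\frac43I)$ vector can only increase the integral of $e^{th^Th'}$. Evaluating the resulting Gaussian integral gives
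\[
\iint e^{th^Th'}d\mu\,d\mu\le\big(1-\tfrac{16}9t^2\big)^{-k/2}\exp\Big(\frac{t\|\bar h\|^2}{1-4t/3}\Big)\le\exp\big(2k\rho^2+3\sqrt k\,|\rho|\big).
\]
The density of $\rho$ is at most $\sqrt{d/(2\pi)}\,(1-\rho^2)^{(d-3)/2}$. Using $1-\rho^2\le e^{-\rho^2}$ and substituting $x=\rho\sqrt d$, we obtain
\[
\E\ell(Z)^2\le\frac1{\sqrt{2\pi}}\int_\R\exp\Big(-\Big(1-\frac8\kappa\Big)\frac{x^2}2+\frac{3|x|}{\sqrt\kappa}\Big)\,dx.
\]
The right side tends to $1$ as $\kappa\to\infty$. The total variation distance is at most $\frac12(\E\ell(Z)^2-1)^{1/2}$, which proves the claim.
\end{proof}

\begin{claim}\label{claim:moment}
Let $z_1,\dots,z_k$ be i.i.d.\ $N(0,T)$, with $0\preceq T\preceq I$, $\tr T\le k$ and $k\ge4$. For fixed $y$ and $1\le j\le\sqrt k$, we have $\E\hat\mu_j=y^TT^jy$ and $\var(\hat\mu_j)\le25^j(y^TTy)^2/k$.
\end{claim}

\begin{proof}
The mean follows from independence. For the second moment, draw two independent uniform tuples of distinct indices. View their summands as two paths, each with $j$ positions and with $y$ at both ends, and apply Wick's formula.

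At an index used by one path only, the two copies of $z_i$ must be paired with each other. At a shared index, the four copies are either paired within each path, or \emph{linked} across the paths in one of two ways. A pairing with $s$ links is thus specified by $s$ positions on each path, a permutation $\pi$ of $\{1,\dots,s\}$ matching them, and one of $2^s$ link types. Its value does not depend on the indices. The tuples agree at the matched positions with probability
\[
\frac1{k(k-1)\cdots(k-s+1)}\le(2/k)^s.
\]

The pairing with $s=0$ contributes $(\E\hat\mu_j)^2$. For $s\ge1$, the value is a product of two factors $y^TT^ay\le y^TTy$ and one factor $\tr T^a\le k$ for each closed loop, where every exponent $a$ is at least one.

We now count loops. The links cut the paths into four end segments and $2(s-1)$ inner segments. A loop consists of inner segments and alternates between the paths, so it has either two segments or at least four. Let $b(\pi)$ count the $i<s$ with $|\pi(i+1)-\pi(i)|\ne1$. A loop of two segments needs two links that are consecutive on both paths, so the number $l$ of such loops is at most $s-1-b(\pi)$. The total number of loops is then at most
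\[
l+\frac{2(s-1)-2l}4\le s-1-\frac{b(\pi)}2.
\]
Choosing the values of $\pi$ in order shows that $\sum_\pi k^{-b(\pi)/2}\le s(2+s/\sqrt k)^{s-1}\le s3^{s-1}\le4^s$. Consequently,
\[
\var(\hat\mu_j)\le(y^TTy)^2\sum_{s=1}^j\binom js^22^s\Big(\frac2k\Big)^sk^{s-1}4^s\le\frac{(y^TTy)^2}k\Big(\sum_{s=0}^j\binom js4^s\Big)^2.
\]
The last sum equals $5^j$, which proves the claim.
\end{proof}

\begin{claim}\label{claim:haar}
For the random matrix $A$ of Section \ref{sec:lin} and any fixed $F$, we have $\E\|F^TAF\|_F^2\le4\|F\|_F^4/d$.
\end{claim}

\begin{proof}
Let $a,b$ be unit vectors, and choose a unit $w\perp a$ with $b$ in the span of $a$ and $w$. Then $(b^TAa)^2\le(a^TAa)^2+(w^TAa)^2$. Since $(1+a^TAa)/2\sim\mathrm{Beta}(d/4,d/4)$, the first term has mean $2/(d+2)$. Since $\|Aa\|=1$, symmetry among the directions orthogonal to $a$ bounds the mean of the second by $1/(d-1)$. Thus $\E(b^TAa)^2\le4/d$. Summing over pairs of columns of $F$ proves the claim.
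\end{proof}

\begin{claim}\label{claim:level}
In (\ref{eq:resid}), fix $(R_K,Y)$ and one level with $m$ rows. Let $k\le k'\le m/2$ and $\Delta=r(k)-r(k')$. Then $\hat r(k)\sim r(k)\chi^2_{m-a}/(m-a)$ with $a=\rank(XR_k)$, and
\[
\var\big(\hat r(k)-\hat r(k')\big)\le\frac{8\,r(k)\,\Delta}m+\frac{8\,r(k)^2\,k'}{m^2}.
\]
\end{claim}

\begin{proof}
Put $b=\rank(XR_{k'})$. Decompose $Y$ orthogonally into its part in the range of $XR_k$, its further part in the range of $XR_{k'}$, and the rest. The Gaussian matrix $W$ maps the last two parts to $u\sim N(0,\Delta I_m)$ and $e\sim N(0,r(k')I_m)$. By orthogonality, $u$ is independent of $WXR_k$, and $e$ is independent of $(WXR_{k'},u)$.

Let $Q$ and $Q'$ be the residual projectors of the two sketched regressions. They have ranks $m-a$ and $m-b$ almost surely, and $QQ'=Q'$. Then $\hat r(k)=\|Q(u+e)\|^2/(m-a)$, which gives its law. Moreover,
\[
\hat r(k)-\hat r(k')=\frac{u^TQu}{m-a}+\frac{2u^TQe}{m-a}+e^T\Big(\frac Q{m-a}-\frac{Q'}{m-b}\Big)e.
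\]
The last matrix has trace zero. The three terms are therefore uncorrelated, and their variances are
\[
\frac{2\Delta^2}{m-a},\qquad\frac{4\Delta\,r(k')}{m-a},\qquad\frac{2\,r(k')^2(b-a)}{(m-a)(m-b)}.
\]
Adding them and using $a\le b\le k'\le m/2$ proves the claim.
\end{proof}

\section{Proofs of Lemmas and the Remaining Claim}

\begin{proof}[Proof of Lemma \ref{lem:rows}]
The residuals are jointly Gaussian with $X$ and uncorrelated with it, so they are independent of it. This gives (\ref{eq:model}). Also $\E\|\be_*\|_M^2\le2\,\E\tr(\Sigma)\|\be_*\|^2\le0.01$, and Markov's inequality applies.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:test}]
If such a decoder existed, the event $\hat\sigma^2<t$ would have probability at least $0.75$ under the first prior and at most $0.25$ under the second. The total variation distance would then be at least $0.5$.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:tv}]
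Put $\Delta=\Gamma_1-\Gamma_2$. The two Kullback--Leibler divergences sum to $\frac12\tr(\Gamma_1^{-1}\Delta\Gamma_2^{-1}\Delta)\le\frac12\|\Delta\|_F^2$. Pinsker's inequality gives the bound.
\end{proof}

\begin{proof}[Proof of Claim \ref{claim:excess}]
Put $\delta=1/(p_1\log^2p_1)$, and define
\[
\mathcal E=L_R(\hte_{RW})-L(\be_*),\qquad t=\tfrac1n\|XR\hte_{RW}-Y\|^2,\qquad r=\tfrac1n\min_\theta\|XR\theta-Y\|^2.
\]
A formula of Bartan and Pilanci, stated in \cite[Theorem 2.1]{ew}, gives $\E[t-r\mid R,Y]=ra/(n_1-a-1)$ with $a=\rank(XR)$. Since $n_1\ge2p_1+2$ and $\E r\le2$, we obtain $\E(t-r)\le4p_1/n_1$ and $\E t\le4$. From $\mathcal E\le2t+2\|E\|^2/n$ we then get $\E\mathcal E\le10$. Next,
\[
t-\mathcal E-\sigma^2=\Big(\frac{\|E\|^2}n-\sigma^2\Big)-\frac2nE^T(XR\hte_{RW}-X\be_*).
\]
The last vector has norm $\sqrt{n\mathcal E}$ and lies in the range of $[XR,X\be_*]$. This space has dimension at most $p_1+1$ and is independent of $E$. Hence typically
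\begin{equation}\label{eq:link}
|t-\mathcal E-\sigma^2|\le C\sqrt{p_1/n}.
\end{equation}
The right side is an arbitrarily small multiple of $\delta$ once $n/p_1^4$ is large enough.

For the lower bound, suppose $\hat{\mathcal E}$ has accuracy $c\delta$ for a small $c$. A decoder that also receives $(XR,Y)$ can compute $t$. By (\ref{eq:link}), $t-\hat{\mathcal E}$ is within $2c\delta$ of $\sigma^2$ with probability at least $0.8$. This contradicts Section \ref{sec:bilower}.

For the upper bound, let $\hat r$ be the normalized residual (\ref{eq:resid}) of $(WXR,WY)$. By Claim \ref{claim:level} and the bound on $\E(t-r)$, typically
\[
|\hat r-t|\le C\big(n_1^{-1/2}+p_1/n_1\big)\le C\delta.
\]
Let $\hat\sigma^2$ be the decoder of Section \ref{sec:bi}. Then (\ref{eq:link}) shows that $\hat r-\hat\sigma^2$ is within $C\delta$ of $\mathcal E$ with probability at least $0.9$.
\end{proof}

\end{document}
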